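# Two labels per prototype: the capacity of leveraged $k$-NN

Claude

*Autonomous unpublished manuscript*

**Abstract** The leveraged $k$-nearest neighbors rule attaches a real coefficient to each prototype and adds up the coefficients of the $k$ prototypes closest to the query. Boosting algorithms such as UNN learn these coefficients, and their error bounds rest on a weak learning assumption. We ask how many examples a given number of prototypes can actually fit.

We consider $m$ i.i.d. examples in fixed dimension $d\ge2$, with an almost everywhere continuous density, Euclidean neighbors, $k\to\infty$ and $k/m\to0$. A random fraction $\theta$ of the examples serve as prototypes. If $\theta\ge1/2$, then for every distribution of the labels some leveraged rule classifies all but $o(m)$ training examples correctly. The constant $1/2$ is optimal, as pure noise labels show. Cover's capacity of two labels per parameter therefore holds, although the features are binary, dependent and not in general position. It fails for $d=1$ and for $k=1$.

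In the same setting, the neighbor matrix has asymptotically maximal rank. We draw two consequences for two classes. On pure noise, the optimal exponential and logistic risks have the same threshold $1/2$. For any labels, the optimal squared training risk tends to $1-\theta$ times the noise variance, whatever the values of $k$ and $d$.

## 1 Introduction

### 1.1 Data reduction for nearest neighbors

A nearest neighbors classifier pays in memory and search time for every prototype it keeps. Since Hart (1968), a basic question has been how many prototypes are needed to reproduce the labels of a training set.

Piro et al (2010) enlarged the family of available rules by giving each prototype a learned *leveraging coefficient*. Their algorithm UNN treats prototypes as weak classifiers and minimizes a convex surrogate risk. They bound the training error under a *weak index assumption*, and point out that only $m$ weak classifiers are available to satisfy it. They also observe that many prototypes can be discarded with no loss of test accuracy, and that test errors depend little on $k$.

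Their analysis leaves the fitting power of the rule undetermined. A vote among $k$ neighbors suggests about $m/k$ degrees of freedom, since nearby examples share almost all their neighbors. A count of coefficients suggests one per prototype. We show that the second count is right in dimension at least two, and we find the exact proportion of random prototypes that suffices for all label distributions.

### 1.2 Capacity of $k$-NN rules

Four lines of work are close to ours:

- boosting nearest neighbors;
- condensing and prototype rules;
- the capacity of linear classifiers;
- the rank of random graphs.

D'Ambrosio et al (2012) and Nock et al (2015) extended UNN to posterior estimation and to Newton-type updates. Their boosting rates also depend on weak learning assumptions. Dasgupta and Tosh (2020) studied approximation by linear functions of $k$-winner-take-all codes, which have the same form as leveraged rules.

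Gottlieb et al (2014) bound the size of a condensed set for the 1-NN rule in terms of the margin between classes, which vanishes when classes overlap. Györfi and Weiss (2021) obtain Bayes consistency from $o(m)$ random prototypes. Their rule averages the labels in each Voronoi cell and does not try to reproduce them.

Cover (1965) and Wendel (1962) showed that a linear classifier with $N$ parameters separates about $2N$ randomly labeled points in general position. Wagner and Welzl (2001) proved that, among i.i.d. vectors with a density, symmetric distributions are the hardest to separate from the origin. These results do not apply directly to $k$-NN features. The features are binary and can repeat, and moving one prototype changes the neighborhoods of about $k$ other examples.

The rank of graphs with independent edges is well understood (Costello and Vu, 2008; Bordenave et al, 2011). In geometric graphs, vertices with identical neighborhoods create linear relations. Nyberg et al (2015) and Dettmann and Knight (2018) studied these motifs, which give lower bounds on eigenvalue multiplicities. We need an upper bound that accounts for all linear relations.

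We know of no published result giving the capacity of leveraged $k$-NN or the asymptotic rank of its matrix. We determine both under assumptions (A1)–(A3) below.

### 1.3 Overview of the paper

Sections 2.1 and 2.2 fix the model, Sec. 2.3 states the two main theorems, and Sec. 2.4 outlines their proof. Sec. 3 derives consequences for the risks minimized by UNN and discusses the scope of the results. Sec. 4 concludes. The proofs are in Sec. 5.

## 2 Method

### 2.1 Problem statement and notation

The training set consists of $m$ i.i.d. examples $(x_i,\boldsymbol y_i)$, with $x_i\in\mathbb R^d$ and a fixed number $C$ of classes. We set $y_{ic}=1$ if example $i$ belongs to class $c$, and $y_{ic}=-1/(C-1)$ otherwise. For two classes we use a single label $y_i=\pm1$. We assume throughout:

- **(A1)** The dimension $d\ge2$ is fixed, and the law $\mu$ of $x_i$ has a density $f$ that is continuous almost everywhere.
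- **(A2)** Neighbors are Euclidean, $k\to\infty$ and $k/m\to0$.
- **(A3)** Each example joins the prototype set $\mathcal P$ with a fixed probability $\theta\in(0,1]$, independently of the data and of the other examples.

Nothing is assumed about the law of the labels given the observations. We write $H(u)=-u\log u-(1-u)\log(1-u)$. For two classes, $H(y\mid x)=\mathbb E\,H(\Pr(y=1\mid x))$ is the conditional entropy. Labels are *pure noise* if they are fair signs independent of the observations.

### 2.2 Leveraged $k$-NN rule

Write $j\sim_k i$ if $j$ is one of the $k$ elements of $\mathcal P\setminus\{i\}$ nearest to $x_i$. The leveraged rule is

$$h_c(x_i)=\sum_{j\sim_k i}\alpha_{jc}\,y_{jc},\qquad \alpha_{jc}\in\mathbb R .$$

The *neighbor matrix* $A$ has one row per example, one column per prototype, and entries $A_{ij}=\mathbf 1[j\sim_k i]$. Since $y_{jc}\ne0$, the possible vectors $(h_c(x_i))_i$ are exactly the vectors $Aa$. The edge matrix of UNN is a rescaling of the rows and columns of $A$.

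A rule *fits* example $i$ if $y_{ic}h_c(x_i)>0$ for every $c$. In particular, a zero score counts as a failure. Let $\varepsilon^*$ be the minimum, over all coefficients, of the fraction of the $m$ examples that are not fitted.

### 2.3 Properties of leveraged $k$-NN

**Theorem 1** *Assume (A1)–(A3).*

*(i) For every distribution of the labels and every $\epsilon>0$,*
$$\Pr\big(\varepsilon^*\le\max(1-2\theta,0)+\epsilon\big)\to1 .$$
*In particular, $\varepsilon^*\to0$ in probability if $\theta\ge1/2$.*

*(ii) Let $C=2$ and $\theta,\epsilon\in(0,1/2)$. If $H(\theta)+H(\epsilon)<H(y\mid x)$, then $\Pr(\varepsilon^*\le\epsilon)\to0$.*

For pure noise, $H(y\mid x)=\log2$, so (ii) applies to every $\theta<1/2$ with some $\epsilon>0$. Hence $1/2$ is the smallest proportion of random prototypes that suffices for all label distributions. Part (ii) is the classical counting bound. The new statement is (i).

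For two classes and $\theta\ge1/2$, part (i) shows that the weak index assumption holds once $o(m)$ suitable examples are dropped from the risk, however much the classes overlap. Indeed, on the remaining examples some $a$ with $\|a\|_1=1$ has margin $\rho>0$. For any nonnegative weights $w$ on them, some $j$ then satisfies $|\sum_i w_iy_iA_{ij}|\ge\rho\|w\|_1$. This gives both the edge and the coverage inequality of Piro et al (2010). We do not bound $\rho$.

The second theorem concerns arbitrary random sets of rows. Give each example a second mark, *active*, with a fixed probability $p\in(0,1]$. The pairs of marks are i.i.d. and independent of the data, but the two marks of one example may be dependent.

**Theorem 2** *Assume (A1)–(A3). The rank of the active rows of $A$, divided by $m$, tends to $\min(p,\theta)$ in probability and in expectation.*

### 2.4 Outline of the proof

First, we pair the examples in a thin box with the prototypes one neighborhood radius away. This exposes a block triangular submatrix whose diagonal blocks have conditionally independent rows. Triangular orderings were used to bound eigenvalue multiplicities by Bordenave et al (2017).

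Second, a tiny move of a query changes only a few of its neighbors. In dimension at least two, a given pair of prototypes rarely changes together. Consequently, a subspace containing the rows of many queries has a dimension almost as large as the number of prototypes on the boundaries of their neighborhoods. The linear algebra is the bound for nearly diagonal matrices used by Alon (2009) and Barak et al (2011).

Third, we make this statement hold for all subsets of rows at once. A minimal obstruction to fitting then lies, up to a few rows, in one of $e^{o(k)}$ regions. This step follows the container idea of Kleitman and Winston (1982). The inequality of Wagner and Welzl rules out all these regions together.

## 3 Filtering the prototype dataset

In this section $C=2$. For a loss $\psi$, UNN aims at the value

$$\varepsilon^\psi_*=\inf_a\frac1m\sum_{i=1}^m\psi\big(y_i(Aa)_i\big).$$

### 3.1 Exponential and logistic losses

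A few badly misclassified examples could keep a surrogate risk large even when $\varepsilon^*$ is small. On pure noise this does not happen.

**Theorem 3** *Assume (A1)–(A3) and pure noise labels. Let $\psi(u)=e^{-u}$ or $\psi(u)=\log(1+e^{-u})$. If $\theta>1/2$, then $\varepsilon_*^\psi\to0$ in probability. If $\theta<1/2$, there is $c>0$ such that $\Pr(\varepsilon^\psi_*\ge c)\to1$.*

A rule fails to fit at most a fraction (surrogate risk)$/\psi(0)$ of the examples. On pure noise, minimizing either risk therefore attains the capacity of Theorem 1.

### 3.2 Squared loss

Let $\eta(x)=\mathbb E[y\mid x]$ and $\sigma^2=\mathbb E\operatorname{Var}(y\mid x)$. The loss $(1-yh)^2$ equals $(y-h)^2$.

**Theorem 4** *Assume (A1)–(A3), with any distribution of binary labels.*

*(i) If $h$ minimizes the squared risk on all $m$ examples, then*
$$\mathbb E\,\frac1m\sum_i\big(y_i-h(x_i)\big)^2\to(1-\theta)\sigma^2,\qquad \mathbb E\,\frac1m\sum_i\big(h(x_i)-\eta(x_i)\big)^2\to\theta\sigma^2 .$$

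*(ii) Let $\theta<1/2$ and $\operatorname{Var}(y\mid x)\ge\sigma_0^2$ almost surely. If $h$ minimizes the squared risk on the non-prototype examples only, then at a new observation $x$,*
$$\liminf_{m\to\infty}\ \mathbb E\big(h(x)-\eta(x)\big)^2\ \ge\ \sigma_0^2\,\frac{\theta}{1-2\theta}.$$

Uniform voting has variance at most $1/k$. After full training, the in-sample variance is asymptotically $\theta\sigma^2$, and $k$ has disappeared. It is the number of prototypes that limits overfitting. This agrees qualitatively with the observations recalled in Sec. 1.1.

### 3.3 Scope of the results

*The cases $d=1$ and $k=1$.* In either case no $\theta<1$ suffices on pure noise. The row of a non-prototype example takes at most $|\mathcal P|$ values, since it is a window of consecutive prototypes or a single prototype. Given the prototypes, these rows are i.i.d. By concavity, the expected number of distinct ones is at most $\theta(1-e^{-(1-\theta)/\theta})m+o(m)$, which is linearly smaller than $(1-\theta)m$. In expectation there are thus linearly many disjoint pairs of equal rows, and each pair has opposite labels with probability $1/2$.

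*Selection by the labels.* Piro et al (2010) select prototypes by their coefficients after training, whereas we select them at random before training. If any subset of at most $\theta m$ examples may be chosen, a union bound over subsets gives Theorem 1(ii) with $2H(\theta)$ in place of $H(\theta)$. On pure noise, every selection method therefore needs $\theta>0.11$.

*Algorithms.* For general labels, Theorem 1(i) asserts that good coefficients exist. We prove that the exponential and logistic optima reach the threshold only for pure noise.

## 4 Conclusion

Under (A1)–(A3), a random half of the training set can reproduce all but a vanishing fraction of the labels through leveraged voting, and no smaller proportion works for every label distribution. Each prototype contributes one degree of freedom to the trained rule, independently of $k$.

Three questions remain open: the exact threshold at intermediate noise levels, the threshold when prototypes are selected using the labels, and the number of boosting rounds needed near capacity.

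## 5 Appendix

### 5.1 Reduction to blocks

Fix a class, and let $y_i=\pm1$ be the sign of $y_{ic}$. For a set $B$ of rows of a matrix, let $\operatorname{rk}B$ be its rank and $\operatorname{nul}B=|B|-\operatorname{rk}B$. Let $\operatorname{err}B$ be the least number of rows to delete so that some vector $a$ satisfies $y_i\langle\text{row}_i,a\rangle>0$ on the rest.

**Proposition 1** *Let $I$ be the set of active rows of $A$. If $p\le\theta$, then $\mathbb E\operatorname{nul}I=o(m)$. If $p<2\theta$, then $\mathbb E\operatorname{err}I=o(m)$.*

*Conventions.* Put $\kappa=p/\theta<2$. Constants in $O(\cdot)$ depend only on $d,p,\theta$. We fix $t>0$, small in terms of these, and let $m\to\infty$. The symbols $O_t$, $\Omega_t$ and $o$ may depend on $t$, and are uniform over the blocks defined below. We write $\mathbb B(x,r)$ for a closed ball, $v_d$ for the volume of the unit ball, and $x^\perp$ for the last $d-1$ coordinates of $x$.

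*Blocks.* Around a continuity point where $f>0$, all small dyadic cubes satisfy $f=(1\pm t^7)f_0$ for a constant $f_0>0$ depending on the cube. Choose finitely many such cubes, with disjoint interiors and total mass at least $1-t$.

In each cube take as unit of length the number $r$ defined by $m\theta f_0v_dr^d=k$. Note that $r\to0$. In these units, prototypes have intensity $(1\pm t^7)\lambda$ with $\lambda=k/v_d$. Active examples have $\kappa$ times this intensity.

The *blocks* are the translates of $[0,t^4]\times[0,t]^{d-1}$ by a lattice with spacing $t^4+t^5$ along $e_1$ and $t+2t^2$ along the other axes. We keep those at distance at least $4$ from the complement of the cube. There are $O_t(m/k)$ blocks.

For a block $Q$, let $Q^\circ$ be the set of its points at distance at least $t^5$ from the two faces orthogonal to $e_1$, and at least $t^3$ from the other faces. The *rows of $Q$* are the $n$ active examples in $Q^\circ$. The *columns of $Q$* are the prototypes $z_1,\dots,z_N$ in $Q+e_1$. In expectation, only $O(t)m$ active examples are rows of no block.

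*Triangular structure.* Order the blocks cube by cube, and by first coordinate within a cube. Let $x\in Q$ and $z\in\tilde Q+e_1$, where $\tilde Q$ comes after $Q$. Then $|z-x|>1+t^6$, by the following three cases:

- If the cubes differ, $|z-x|\ge4$.
- If $\tilde Q$ is in a later layer, $z_1-x_1\ge1+t^5$.
- If it is in the same layer, $|z-x|^2\ge(1-t^4)^2+4t^4$.

Keep only blocks whose rows have all their $k$ neighbors within distance $1+t^6$. Their rows and columns form a block lower triangular submatrix of $A$. Its nullity is at most the sum of the nullities of its diagonal blocks.

The same holds for $\operatorname{err}$. Process the blocks in order, and add a sufficiently large multiple of an optimal vector for each diagonal block. This fixes the signs in that block and changes no earlier row.

**Proposition 2** *With probability $1-o(1)$, the rows of a given block have all their neighbors within distance $1+t^6$, and its diagonal block has $\operatorname{err}=O(t^{1/3})n$. If $\kappa\le1$, it also has $\operatorname{nul}=O(t)n$.*

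By Cauchy–Schwarz, the event that a block fails contributes $o(k)$ rows in expectation. Summing over blocks gives $O(t^{1/3})m+o(m)$ for the expectations in Proposition 1. Since $t$ is arbitrary, it remains to prove Proposition 2.

### 5.2 Regular blocks

Take $Q=[0,t^4]\times[0,t]^{d-1}$ and $Q^+=[0,2t^4]\times[0,t]^{d-1}\subset\mathbb B(0,1/8)$. Put

$$\ell=\lceil\log k\rceil,\qquad s=\ell^2/k,\qquad \beta=v_{d-1}t^{3(d-1)},\qquad D=\lambda\beta s .$$

Thus $D$ is a constant multiple of $\ell^2$. Let $n_Q$ be the number of prototypes in $Q$. For $b\in\{0,1\}$ and $x\in\mathbb B(0,1/4)$, let $\tau_b(x)$ be the distance from $x$ to its $(k+b-n_Q)$-th nearest prototype outside $Q$. Define

$$S_b(x)=\{j\le N:\ \tau_b(x)<|z_j-x|\le\tau_b(x)+s,\ \ |z_j^\perp-x^\perp|\le t^3\}.$$

These are columns that just miss being neighbors of $x$. The block is *regular* if, for both values of $b$:

- **(R1)** $n=(1\pm t)\kappa\lambda|Q^\circ|$, $N\le2\lambda|Q|$ and $n_Q<k/2$.
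- **(R2)** For $x,x'\in\mathbb B(0,1/5)$, $|\tau_b(x)-1|\le t^6$ and $|\tau_b(x)-\tau_b(x')|\le t(|x-x'|+s)$.
- **(R3)** For $x\in Q^\circ$, $|S_b(x)|\ge(1-t)D$.
- **(R4)** $\sum_{j\ne j'}|z_j-z_{j'}|^{-3/2}\le k^2\ell$.

**Lemma 1** *A block is regular with probability $1-o(1)$.*

*Proof.* (R1) follows from Chebyshev's inequality. The sum in (R4) has expectation $O(k^2)$ because $d\ge2$, so Markov's inequality applies.

Let $\#E$ count the prototypes in $E$. Consider subsets of $\mathbb B(0,3)$ that are Boolean combinations of at most four balls, half-spaces and round cylinders. They form a class of bounded VC dimension. The Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al, 2005, Sec. 5.1) state that, for $q$ i.i.d. points and such a class, all counts are within $O(\sqrt{M\log q}+\log q)$ of their means $M$, with probability $1-o(1)$. Apply this conditionally on $\#\mathbb B(0,3)$, which is of order $k$ and within a factor $1\pm k^{-1/3}$ of its mean with probability $1-o(1)$. We obtain, for all sets of the class,

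$$|\#E-\mathbb E\#E|\le\ell^{-1/3}(\mathbb E\#E+\ell^2).\tag{1}$$

By (1), the $(k+b)$-th nearest of all prototypes is at distance $1\pm t^6$ from every $x\in\mathbb B(0,1/4)$. All of $Q$ is closer than that, so this distance equals $\tau_b(x)$.

Let $x,x'\in\mathbb B(0,1/4)$ with $u=|x-x'|\ge s$, and suppose that $\tau_b(x')>\tau_b(x)+tu/8$. Put $E=\mathbb B(x,\tau_b(x))$ and $E'=\mathbb B(x',\tau_b(x)+tu/8)$. Then $\#E\ge k+b>\#E'$. However, $|E'|-|E|$ is at least a constant times $tu$, while $|E\triangle E'|=O(u)$. Hence

$$\mathbb E\#(E'\setminus E)-\mathbb E\#(E\setminus E')=\Omega_t(ku).$$

The deviations in (1) are $o(ku)$, a contradiction. So $|\tau_b(x)-\tau_b(x')|\le tu/8$ when $u\ge s$. For $u<s$, compare both points with a third point at distance $2s$ from $x$. This proves (R2).

Finally, let $x\in Q^\circ$. Consider the points $z$ with $z_1>x_1$ that satisfy the two conditions defining $S_b(x)$. They have $z_1-x_1=1\pm2t^6$, so they lie in $Q+e_1$. Their volume is at least $\beta s$, and (1) gives (R3). ∎

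*Independent rows.* Condition on which examples are rows of $Q$, on the number $n_1$ of prototypes among them, and on all data of the other examples. This determines the $z_j$, the functions $\tau_b$, and regularity. Assume that the block is regular.

Describe row $i$ by $\omega_i=(x_i,b_i,y_i)$, where $b_i=1$ if $i$ is a prototype and $b_i=0$ otherwise. An example is not its own neighbor. So, almost surely, its neighbors lie within distance $\tau_{b_i}(x_i)\le1+t^6$, and its row in the diagonal block is $\phi_i=\phi(x_i,b_i)$, where

$$\phi_j(x,b)=\mathbf 1\big[|x-z_j|\le\tau_b(x)\big],\qquad j\le N .$$

The law of $(\omega_i)$ is that of $n$ i.i.d. triples with $\Pr(b=1)=n_1/n$, conditioned on $\sum b_i=n_1$. This event has probability at least $1/(n+1)$. We may therefore treat the $\omega_i$ as i.i.d., provided all failure probabilities are $o(1/n)$.

Under this law, $x$ has density $(1\pm t)/|Q^\circ|$ on $Q^\circ$ and is independent of $b$. Write $S_i=S_{b_i}(x_i)$ and $u_i=y_i\phi_i$.

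### 5.3 Subspaces containing many rows

Fix $b$, and put $g_j(x)=|x-z_j|-\tau_b(x)$ and $\bar s=3\ell s$. On $Q^+$ the gradient of $|x-z_j|$ is $-e_1+O(t)$. So (R2) gives

$$g_j(x)-g_j(x')=x'_1-x_1+O(t|x-x'|+ts),\qquad x,x'\in Q^+.\tag{2}$$

**Lemma 2**

*(a) The set $\{x\in Q:j\in S_b(x)\}$ has volume at most $(1+O(t))\beta s$.*

*(b) For $x\in Q$ and $1\le l\le\ell$, the support of $\phi(x+2lse_1,b)-\phi(x,b)$ contains $S_b(x)$ and is contained in $\{j:|g_j(x)|\le\bar s\}$.*

*(c) For $j\neq j'$ and $\delta=|z_j-z_{j'}|$, the set $E=\{x\in Q:|g_j(x)|,|g_{j'}(x)|\le\bar s\}$ has volume $O(\bar s\min(1,\bar s/\delta))$.*

*Proof.* By (2), on a line parallel to $e_1$ the set $\{0<g_j\le s\}$ has diameter at most $(1+O(t))s$. Integrating over $|x^\perp-z_j^\perp|\le t^3$ gives (a). Also by (2), the shift in (b) decreases every $g_j$ by $2ls(1+O(t))$. This amount lies between $s$ and $\bar s$, which gives (b).

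For (c), every line parallel to $e_1$ meets $E$ in a set of diameter $O(\bar s)$. This settles the case where $\bar s/\delta$ exceeds a small constant.

Otherwise, let $z$ be the midpoint of $z_j,z_{j'}$ and let $\nu=(z_j-z_{j'})/\delta$. Subtracting the two squared distances shows that $\langle x-z,\nu\rangle=O(\bar s/\delta)$ on $E$. Since $x-z=-e_1+O(t)$, we have $|\nu_1|\le1/2$ unless $E$ is empty. Take $x,x'\in E$ in a common plane parallel to $e_1$ and $\nu$. By (2),

$$|x-x'|=O\big(|x_1-x_1'|+|\langle x-x',\nu\rangle|\big)=O\big(t|x-x'|+\bar s/\delta\big).$$

So the section of $E$ by this plane has diameter $O(\bar s/\delta)$, and hence area $O(\bar s^2/\delta)$. Integrate over the remaining $d-2$ coordinates. ∎

**Lemma 3** *For every subspace $V\subset\mathbb R^N$ there is a set of columns $J(V)$ such that, uniformly in $V$,*

$$|J(V)|\le\dim V+o(k),\qquad \Pr\big(\phi(x,b)\in V,\ S_b(x)\not\subset J(V)\big)=O_t(1/\ell).$$

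*Proof.* Consider $x\in Q^\circ$ with $\phi(x,b)\in V$. Say that $(x,b)$ *returns* if $\phi(x+2lse_1,b)\in V$ for some $1\le l\le\ell$.

For fixed $b$, let $Z$ be the set of such $x$ that do not return. Its translates $Z+2lse_1$, $0\le l\le\ell$, are disjoint subsets of $Q^+$. So the points that do not return have probability $O(1/\ell)$.

If $(x,b)$ returns, let $\Delta=\phi(x+2lse_1,b)-\phi(x,b)$ for the least valid $l$. In all other cases let $\Delta=0$. Then $\Delta\in V$, so $M=\mathbb E\,\Delta\Delta^\top$ has rank at most $\dim V$. Set

$$J(V)=\{j:\ M_{jj}\ge1/(k\ell)\}.$$

By Lemma 2(b), the probability of returning with $S_b(x)\not\subset J(V)$ is at most $\sum_{j\notin J(V)}M_{jj}\le N/(k\ell)$. This proves the second claim.

By Lemma 2(b,c) and the inequality $\min(1,u)^2\le u^{3/2}$, for $j\neq j'$,

$$M_{jj'}^2=O_t\big(\bar s^{7/2}|z_j-z_{j'}|^{-3/2}\big).$$

Restrict $M$ to $J(V)\times J(V)$ and rescale it symmetrically to a matrix $\hat M$ with unit diagonal. Each zero eigenvalue of $\hat M$ contributes $1$ to $\|\hat M-\mathrm{Id}\|_F^2$. By (R4),

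$$|J(V)|-\operatorname{rank}\hat M\le(k\ell)^2\cdot O_t(\bar s^{7/2})\cdot k^2\ell=O_t(k^{1/2}\ell^{14}).$$

As $\operatorname{rank}\hat M\le\dim V$, the first claim follows. ∎

### 5.4 Proof of Proposition 2

For a set of rows $B$ and a set of columns $J$, put $B_J=\{i\in B:S_i\subset J\}$.

**Lemma 4** *With probability $1-o(1/n)$, both of the following hold.*

*(a) For every $J$, at most $(1+O(t))\kappa|J|$ rows satisfy $|S_i\cap J|\ge(1-2t)D$.*

*(b) For every $B$, the set $J=J(\operatorname{span}B)$ satisfies $\operatorname{nul}B-\operatorname{nul}B_J\le t^2n$.*

*Proof.* By Lemma 2(a) and (R1), each column belongs to at most $(1+O(t))\kappa D$ of the sets $S_i$ in expectation. Chernoff's bound and a union bound give such an estimate for all columns, except with probability $Ne^{-\Omega_t(\ell^2)}$. Double counting proves (a).

For (b), fix a set of indices $L$ and let $V$ be the span of its rows. The other rows are independent of $V$. By Lemma 3, more than $t^2n$ of them satisfy $\phi_i\in V$ and $S_i\not\subset J(V)$ with probability at most $2^n(O_t(1/\ell))^{t^2n}$. The sum over all $2^n$ sets $L$ is $o(1/n)$.

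Given $B$, take for $L$ a basis of $B$ that extends a basis of $B_J$. Then $\operatorname{nul}B-\operatorname{nul}B_J=|B\setminus(B_J\cup L)|\le t^2n$. ∎

We use the following theorem of Wagner and Welzl (2001): *for $q$ i.i.d. points with a density in $\mathbb R^w$, the origin lies in their convex hull with probability at most $\Pr(\mathrm{Bin}(q-1,\tfrac12)\ge w)$.*

**Lemma 5** *Let $q\le n$ vectors be i.i.d. from any distribution on $\mathbb R^N$, and let $\Gamma$ be the cone they generate. Let $U$ be a fixed subspace and $\Lambda>0$. The probability that $\Gamma+U$ contains a subspace of dimension at least $\dim U+q/2+\Lambda$ is at most $e^{-2\Lambda^2/n}$.*

*Proof.* Passing to the quotient, assume that $U=\{0\}$. Let $w=\lceil q/2+\Lambda\rceil$, and apply an independent Gaussian linear map into $\mathbb R^w$. On the event in question, the largest subspace in $\Gamma$ almost surely maps onto $\mathbb R^w$. The origin is then interior to the convex hull of the images.

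This property survives small perturbations. Condition on the map, add independent Gaussian noise to the images, and apply the theorem above. Let the noise tend to zero, and conclude by Fatou's lemma and Hoeffding's inequality. ∎

For a set of columns $F$, put $G_F=\{i:S_i\cap F=\emptyset\}$. Fix $F$ with $|F|\le3N/\ell$ and a set of rows $E$ with $|E|\le tn$. Condition on the rows in $E$ and on the set $G_F\setminus E$. The vectors $u_i$ with $i\in G_F\setminus E$ are then i.i.d., so Lemma 5 applies with $\Lambda=t^{1/3}n$.

There are at most $e^{(H(t)+o(1))n}$ pairs $(F,E)$, and $H(t)<2t^{2/3}$ for small $t$. Hence, with probability $1-o(1/n)$, for all these pairs,

$$V\subset\operatorname{cone}(u_i:i\in G_F\cup E)\ \Longrightarrow\ \dim V\le\tfrac12|G_F|+tn+t^{1/3}n\tag{3}$$

for every subspace $V$. Assume (3) and the conclusions of Lemma 4. The rest of the proof is deterministic.

*A minimal obstruction.* Let $\Phi$ denote either $\operatorname{nul}$ or $\operatorname{err}$. For $B'\subset B$,

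$$\Phi(B)-\Phi(B')\le\operatorname{nul}B-\operatorname{nul}B' .$$

To see this for $\operatorname{err}$, extend a basis of $B'$ to a basis of $B$. The added basis rows can be given any scores without changing the scores on $B'$. Delete the other rows of $B\setminus B'$.

Choose $B$ maximizing $\Phi(B)-t|B|$, and let $J=J(\operatorname{span}B)$. Comparing $B$ with the set of all rows shows that the value of $\Phi$ on all rows is at most $\Phi(B)+tn$. Comparing it with $B_J$ and using Lemma 4(b) gives $|B\setminus B_J|\le tn$. By (R3), Lemma 4(a) and Lemma 3,

$$|B|\le(1+O(t))\kappa|J|+tn\le(1+O(t))\kappa\operatorname{rk}B+O(t)n.\tag{4}$$

If $\Phi=\operatorname{nul}$ and $\kappa\le1$, then (4) gives $\operatorname{nul}B=O(t)n$, as required.

*The case $\Phi=\operatorname{err}$.* Suppose that $\langle u_i,a\rangle\ge0$ for all $i\in B$. The rows with strict inequality can be removed without changing $\operatorname{err}B$, since a large multiple of $a$ may be added to any solution. By maximality there are no such rows. Farkas' lemma now gives

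$$\operatorname{cone}(u_i:i\in B)=\operatorname{span}B .$$

Choose $F$ by keeping each column outside $J$ independently with probability $1/\ell$. By (R3), a row with $|S_i\cap J|<(1-2t)D$ has at least $tD$ elements of $S_i$ outside $J$. It belongs to $G_F$ with probability at most $e^{-tD/\ell}=o(1)$. By Markov's inequality and Lemma 4(a), some choice satisfies

$$|F|\le3N/\ell,\qquad |G_F|\le(1+O(t))\kappa|J|+tn .$$

Moreover $B_J\subset G_F$. Apply (3) with $E=B\setminus B_J$ and $V=\operatorname{span}B$. Together with $|J|\le\operatorname{rk}B+o(k)$, it gives

$$\operatorname{rk}B\le\tfrac\kappa2(1+O(t))\operatorname{rk}B+O(t^{1/3})n .$$

Since $\kappa<2$, we get $\operatorname{rk}B=O(t^{1/3})n$. By (4), $\operatorname{err}B\le|B|=O(t^{1/3})n$. This proves Proposition 2, and hence Proposition 1. ∎

### 5.5 Proofs of the theorems

*Proof of Theorem 1.* For (i), choose $p<2\theta$ within $\epsilon/2$ of $\min(1,2\theta)$. Apply Proposition 1 to each class, with the same active set. All but $o(m)$ active examples are then fitted. Count the inactive examples as errors.

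For (ii), condition on the observations and on $\mathcal P$. By Sauer's lemma, the vectors $(\mathbf 1[(Aa)_i>0])_i$ take at most $\sum_{j\le|\mathcal P|}\binom mj$ values. With probability tending to one, at most $e^{m(H(\theta)+H(\epsilon)+o(1))}$ labelings therefore have $\varepsilon^*\le\epsilon$. By the law of large numbers, with probability tending to one the observed labeling has conditional probability $e^{-m(H(y\mid x)+o(1))}$. The labelings with both properties have total probability tending to zero. ∎

*Proof of Theorem 2.* The rank is at most the number of active rows and at most $|\mathcal P|$. For $p\le\theta$, the lower bound is Proposition 1. For $p>\theta$, thin the active set independently to probability $\theta$. ∎

*Proof of Theorem 3.* If $\theta<1/2$, use Theorem 1(ii) and $\varepsilon_*^\psi\ge\psi(0)\varepsilon^*$.

Let $\theta>1/2$. Write $A_i$ for the rows of $A$, and put

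$$K=\{i:\ -y_iA_i\in\operatorname{cone}(y_lA_l:l\ne i)\}.$$

For $i\notin K$, Farkas' lemma gives coefficients with all edges nonnegative and edge $i$ positive. Summing these vectors and scaling up gives $\varepsilon_*^\psi\le\psi(0)|K|/m$.

For a convex cone $\Gamma$ and a vector $u$, the cones $\Gamma+\mathbb R_+u$ and $\Gamma-\mathbb R_+u$ have union $\Gamma+\mathbb Ru$ and intersection $\Gamma$. Hence

$$\mathbf 1_{\Gamma+\mathbb R_+u}+\mathbf 1_{\Gamma-\mathbb R_+u}=\mathbf 1_\Gamma+\mathbf 1_{\Gamma+\mathbb Ru}.$$

This is a form of the deletion–contraction identity (cf. Zaslavsky, 1975). Apply it to one fair sign $y_l$ at a time. It shows that $\Pr(i\in K)$ is the probability that $A_i$ lies in the span of a random subset of the other rows, each kept with probability $1/2$.

Let $R(p)$ be the expected rank when rows are kept independently with probability $p$. Its derivative is the sum over $i$ of the probability that $A_i$ is outside the span of the other kept rows. This derivative is nonincreasing in $p$. By Theorem 2,

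$$\mathbb E|K|=m-R'(\tfrac12)\le m-\frac{R(\theta)-R(1/2)}{\theta-1/2}=o(m).\qquad∎$$

*Proof of Theorem 4.* (i) Let $\Pi$ be the orthogonal projection on the column space of $A$, and let $\boldsymbol\eta=(\eta(x_i))_i$. Given the observations and $\mathcal P$, the two sums have expectations

$$\|\boldsymbol\eta-\Pi\boldsymbol\eta\|^2+\sum_i(1-\Pi_{ii})\operatorname{Var}(y_i\mid x_i),\qquad \|\boldsymbol\eta-\Pi\boldsymbol\eta\|^2+\sum_i\Pi_{ii}\operatorname{Var}(y_i\mid x_i).$$

Since $k/m\to0$, the $k$-NN radius of an example tends to zero in probability. Approximate $\eta$ in $L^2(\mu)$ by a bounded uniformly continuous function $g$, and take $a_j=g(x_j)/k$. This shows that $\mathbb E\|\boldsymbol\eta-\Pi\boldsymbol\eta\|^2=o(m)$.

Consider the measures $\pi_m=\frac1m\mathbb E\sum_i\Pi_{ii}\delta_{x_i}\le\mu$. By Theorem 2, their total mass tends to $\theta$, and the kernel of $A$ has expected dimension $o(m)$.

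Let $W$ be open and $W'\subset W$ compact. The columns of the prototypes in $W'$ span a space of expected dimension $\theta m\mu(W')-o(m)$. They vanish on all rows outside $W$, except the $o(m)$ rows whose $k$-NN radius is at least $\operatorname{dist}(W',W^c)$. The column space thus contains a subspace of expected dimension $\theta m\mu(W')-o(m)$ supported on the rows in $W$. As $\Pi$ dominates the projection on that subspace, $\liminf\pi_m(W)\ge\theta\mu(W)$.

So $\pi_m\to\theta\mu$ weakly. Domination by $\mu$ extends the convergence to bounded measurable functions, in particular to $\operatorname{Var}(y\mid x)$. This proves (i).

(ii) We use the leverage argument of Mourtada (2022). Given the prototypes, the $n=m-|\mathcal P|$ training rows and the row of $x$ are i.i.d. Let $\rho(q)$ be the conditional expected rank of $q$ such rows. It is concave in $q$ and at most $|\mathcal P|$.

Apply Theorem 2 to an active set of non-prototypes with $p=\theta<1/2$. It gives $|\mathcal P|-\rho(\lfloor m/2\rfloor)=o(m)$ in probability. Since $n/m\to1-\theta>1/2$, we obtain in probability

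$$\rho(n+1)-\rho(n)\to0,\qquad \rho(n+1)/(n+1)\to\theta/(1-\theta).$$

Let $L$ be the leverage of the row of $x$, that is, its diagonal entry in the projection on the column space of the $n+1$ rows. The first limit says that $\Pr(L=1)\to0$. By exchangeability, the second says that $\mathbb EL\to\theta/(1-\theta)$.

When $L<1$, the row of $x$ is in the span of the training rows. Every least squares solution then predicts $\sum_iw_iy_i$, where $w$ depends only on the observations and $\|w\|^2=L/(1-L)$. The conditional variance of this prediction is at least $\sigma_0^2L/(1-L)$. Jensen's inequality, applied to $L\mathbf 1[L<1]$, gives the claim. ∎

## References

Alon N (2009) Perturbed identity matrices have high rank: proof and applications. Combin Probab Comput 18

Barak B, Dvir Z, Wigderson A, Yehudayoff A (2011) Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In: STOC

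Bordenave C, Lelarge M, Salez J (2011) The rank of diluted random graphs. Ann Probab 39

Bordenave C, Sen A, Virág B (2017) Mean quantum percolation. J Eur Math Soc 19

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. ESAIM Probab Stat 9

Costello KP, Vu VH (2008) The rank of random graphs. Random Struct Algorithms 33

Cover TM (1965) Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans Electron Comput 14

D'Ambrosio R, Nock R, Bel Haj Ali W, Nielsen F, Barlaud M (2012) Boosting nearest neighbors for the efficient estimation of posteriors. In: ECML PKDD

Dasgupta S, Tosh C (2020) Expressivity of expand-and-sparsify representations. arXiv:2006.03741

Dettmann CP, Knight G (2018) Symmetric motifs in random geometric graphs. J Complex Netw 6

Gottlieb LA, Kontorovich A, Nisnevitch P (2014) Near-optimal sample compression for nearest neighbors. In: NIPS

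Györfi L, Weiss R (2021) Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. J Mach Learn Res 22

Hart PE (1968) The condensed nearest neighbor rule. IEEE Trans Inf Theory 14

Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. Discrete Math 41

Mourtada J (2022) Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann Stat 50

Nock R, Bel Haj Ali W, D'Ambrosio R, Nielsen F, Barlaud M (2015) Gentle nearest neighbors boosting over proper scoring rules. IEEE Trans Pattern Anal Mach Intell 37

Nyberg A, Gross T, Bassler KE (2015) Mesoscopic structures and the Laplacian spectra of random geometric graphs. J Complex Netw 3

Piro P, Nock R, Nielsen F, Barlaud M (2010) Boosting $k$-NN for categorization of natural scenes. arXiv:1001.1221

Wagner U, Welzl E (2001) A continuous analogue of the upper bound theorem. Discrete Comput Geom 26

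Wendel JG (1962) A problem in geometric probability. Math Scand 11

Zaslavsky T (1975) Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. Mem Amer Math Soc 154
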